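\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\iu}{\mathrm{i}}

\title{A short proof of a corrected aliasing formula\\
for Gauss--Gegenbauer sampling on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random field on $\Sd$, $d\geq2$, is sampled on a product of Gauss--Gegenbauer
nodes and equispaced longitudes, and its harmonic expansion is assumed to
converge at these points. The main theorem of Durastanti and Patschkowski
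locates the possible aliases of each harmonic coefficient. First, we prove that
theorem, with corrections to its index set and its diagonal term, from a single
polynomial division. The proof quotes neither the symmetry of the nodes and
weights nor the exactness theorem for Gaussian quadrature, and it rules out some
further aliases. Then, we record the consequences for the angular power spectrum
and for band-limited fields. Finally, we show by examples that the formula is
false as printed and that each correction is necessary.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview}

The subject of this paper is the error made when the harmonic coefficients of a
random field on $\Sd$ are computed from finitely many observations. Write
$T=\sum_{\mm}a_{\mm}Y_{\mm}$, where the $Y_{\mm}$ are the hyperspherical
harmonics and $\mm=(m_0,\ldots,m_{d-1})$ lists the degree $m_0=\ell$ and the
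orders. If the integral defining $a_{\mm}$ is replaced by a weighted sum over
points at which the expansion converges, the result is
\[
\tilde a_{\mm}=\sum_{\mm'}\tau(\mm;\mm')\,a_{\mm'}.
\]
The kernel $\tau$ depends only on the sampling design. For $\mm'\neq\mm$, the
coefficient $a_{\mm'}$ is an \emph{alias} of $a_{\mm}$ when
$\tau(\mm;\mm')\neq0$.

The spherical uniform design has $Q_0,\ldots,Q_{d-2}$ Gauss--Gegenbauer nodes in
the polar angles and $2M$ equispaced longitudes. It is a standard cubature rule
(see \cite{AH12}) and is used in the optimal design of experiments (see
\cite{DKSG19}). Its aliases were studied by Li and North \cite{LN97} for $d=2$,
and by Durastanti and Patschkowski \cite{DP19} for all $d$. On $\mathbb{S}^2$,
aliasing has also been analysed for microphone arrays \cite{RWB07}, spin fields
\cite{Dur24} and needlets \cite{DM26}.

We give a short proof of the main result of \cite{DP19}, Theorem~2 there, in the
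following form. For the uniform design, $\tau(\mm;\mm')$ vanishes unless
$\mm'=\mm+2\sv$ for an integer vector $\sv$ such that $M$ divides $s_{d-1}$ and
\[
0\neq s_{j-1}<Q_{j-1}-m_{j-1}\quad\Longrightarrow\quad s_j\neq0,
\qquad j=1,\ldots,d-1.
\]
At these locations $\tau$ is an explicit product of one-dimensional quadrature
sums. This holds for every $d\geq2$, every $\mm$ and all numbers of nodes.

The formula printed in \cite{DP19} cannot be proved literally. For $d\geq3$ its
index set omits true aliases, and its diagonal term can be wrong when the grid
is too coarse for $\mm$. Theorem~\ref{thm:main} below keeps the coefficients and
the generality of the original and repairs these points.
Remark~\ref{rem:compare} lists the changes, and Section~\ref{sec:examples} shows
that each one is forced. For $d=2$, the diagonal term is already treated
correctly in \cite[Section 2.4]{DM26}.

\subsection{Earlier proofs and the present one}

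The proof in \cite{DP19} combines two separate mechanisms. The first is
cancellation between mirror-image nodes. It requires the symmetry of the nodes
and weights (Lemma~2 there) and a pairing argument for even and odd numbers of
nodes (Lemma~3). The second is the exactness of Gaussian quadrature (Lemma~1,
quoted there), followed by orthogonality. Each mechanism has its own induction
over the angles, with a separate step for Legendre functions. The shortest
treatment we know is \cite[Section 2.4]{DM26}. It concerns $d=2$ and uses the
same two mechanisms, taking symmetry and exactness as known.

Here one identity replaces both mechanisms. Divide a polynomial $F$ by the
polynomial $C_Q$ whose zeros are the nodes, and call the quotient $q$. By the
definition of the weights, the quadrature sum of $F$ for the weight function
$\nu$ equals
\[
\int F\,\nu-\int C_Q\,q\,\nu .
\]
When $F$ comes from a product of two harmonics, both terms pair a Gegenbauer
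polynomial with a polynomial of known degree and parity, so the same criterion
applies to both. No node or weight is examined individually, no normalizing
constant is computed, and one pass through the angles finishes the proof. The
criterion also removes some locations that are retained in \cite{DP19}; see
Theorem~\ref{thm:main}(ii).

The division is classical: it is Jacobi's proof \cite{Jac} of Gaussian exactness
(see also \cite[Section 3.4]{Sze75}). Fassino, Pistone and Riccomagno
\cite[Theorem 3]{FPR12} use the quotient to characterize the polynomials of
arbitrary degree that a Gaussian rule integrates exactly. The factorization of
$\tau$ and the treatment of the longitude follow \cite{LN97,DP19}, and are
derived again below. Our contribution is the observation that the division, with
parity recorded, gives all the restrictions in the polar angles at once.

\subsection{Organization of the paper}

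Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:design} describes
the design and states the only lemma. The main theorem is in
Section~\ref{sec:alias}, two consequences are in Section~\ref{sec:cons}, and the
examples are in Section~\ref{sec:examples}. The proofs are in
Section~\ref{sec:proofs} and do not depend on the remarks or the examples.

\section{Preliminaries}\label{sec:prel}

\subsection{Harmonic analysis on the sphere}

For $\alpha>0$ put $\nu_\alpha(t)=(1-t^2)^{\alpha-1/2}$. Integrals without
limits are taken over $[-1,1]$ with respect to $t$. The Gegenbauer polynomial
$C_n^{(\alpha)}$ has degree $n$, has the parity of $n$, is orthogonal with
respect to $\nu_\alpha$ to all polynomials of lower degree, and has $n$ simple
zeros in $(-1,1)$; see \cite[Sections 3.3 and 4.7]{Sze75}. The proofs use no
other property of these polynomials.

For integers $n$ and $r$, write
\[
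n\preceq r\quad\text{if}\quad r-n\in\{0,2,4,\ldots\}.
\]
Let $V_r$ be the space of polynomials spanned by $t^r,t^{r-2},t^{r-4},\ldots$
(nonnegative exponents only), with $V_r=\{0\}$ for $r<0$. Then
$V_rV_{r'}\subseteq V_{r+r'}$, $C_n^{(\alpha)}\in V_n$, and
\begin{equation}\label{eq:orth}
\int C_n^{(\alpha)}\,g\,\nu_\alpha=0\quad\text{for all }g\in V_r,
\qquad\text{unless }n\preceq r.
\end{equation}
Indeed, if $n\preceq r$ fails, then either $r<n$ or the integrand is odd.

For integers $n\geq|k|$ define
\[
p^{\alpha}_{n,k}(t)=h^{\alpha}_{n,k}\,(1-t^2)^{|k|/2}\,
C_{n-|k|}^{(\alpha+|k|)}(t),
\]
where $h^\alpha_{n,k}>0$ is chosen so that
$\int(p^{\alpha}_{n,k})^2\nu_\alpha=1$.

Fix $d\geq2$ and set $\alpha_j=(d-j)/2$ for $j=1,\ldots,d-1$. A point
$x\in\Sd$ has polar angles $\vartheta^{(1)},\ldots,\vartheta^{(d-1)}\in[0,\pi]$
and longitude $\varphi\in[0,2\pi)$. The hyperspherical harmonics are
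\begin{equation}\label{eq:Y}
Y_{\mm}(x)=\frac{e^{\iu m_{d-1}\varphi}}{\sqrt{2\pi}}
\prod_{j=1}^{d-1}p^{\alpha_j}_{m_{j-1},m_j}\bigl(\cos\vartheta^{(j)}\bigr),
\end{equation}
where $\mm=(m_0,\ldots,m_{d-1})$ ranges over
\[
\II=\{\mm\in\mathbb{Z}^d:\ m_0\geq\cdots\geq m_{d-2}\geq|m_{d-1}|\}.
\]
They form an orthonormal basis of $L^2(\Sd)$ for the surface measure.

\subsection{Spherical random fields}

Let $T$ be a random field on $\Sd$ with harmonic coefficients
$a_{\mm}=\int_{\Sd}T(x)\overline{Y_{\mm}(x)}\,\mathrm{d}x$. As in \cite{DP19},
the harmonic expansion is taken to hold at each sampling point $x$:
\begin{equation}\label{eq:T}
T(x)=\lim_{L\to\infty}\ \sum_{\mm\in\II,\ m_0\leq L}a_{\mm}Y_{\mm}(x).
\end{equation}
The limit may be almost sure or in mean square. All series of coefficients below
are summed by increasing degree and converge in the same sense.

\section{The Gauss--Gegenbauer rule and the uniform design}\label{sec:design}

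\subsection{The quadrature rule}

Let $t_1,\ldots,t_Q$ be the zeros of $C_Q^{(\alpha)}$, and let
$\lambda_1,\ldots,\lambda_Q$ be the Lagrange basis polynomials for these nodes.
The Gauss--Gegenbauer rule is
\[
G_{\alpha,Q}[F]=\sum_{i=1}^{Q}\omega_iF(t_i),\qquad
\omega_i=\int\lambda_i\,\nu_\alpha .
\]
Thus $G_{\alpha,Q}[F]$ is the integral against $\nu_\alpha$ of the polynomial of
degree less than $Q$ that agrees with $F$ at the nodes.

\begin{lemma}\label{lem}
Let $\alpha>0$ and $Q\geq1$, and let $n\geq|k|$ and $n'\geq|k'|$ be integers
with $|k|\preceq|k'|$. Then
\[
G_{\alpha,Q}\bigl[p^{\alpha}_{n,k}\,p^{\alpha}_{n',k'}\bigr]=0
\qquad\text{unless}\qquad n\preceq n'\quad\text{or}\quad 2Q\preceq n+n'.
\]
Moreover, $G_{\alpha,Q}\bigl[(p^{\alpha}_{n,k})^2\bigr]=1$ if $n<Q$.
\end{lemma}

\subsection{The spherical uniform sampling}

\begin{condition}[Uniform design]\label{cond}
Let $Q_0,\ldots,Q_{d-2}$ and $M$ be positive integers. The sampling set $X$
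consists of the points $x$ such that $\cos\vartheta^{(j)}$ is a node of
$G_{\alpha_j,Q_{j-1}}$ for $j=1,\ldots,d-1$, and $\varphi=u\pi/M$ for some
$u\in\{0,\ldots,2M-1\}$. The weight $W(x)$ is $\pi/M$ times the product of the
$d-1$ corresponding quadrature weights.
\end{condition}

\begin{remark}[Conventions]
This is Condition~2 of \cite{DP19}, with the Jacobian absorbed into $W$. The
weights $\omega_i$ have total mass $\int\nu_\alpha$, as is needed in the proof
given there, although Lemma~1 of that paper scales them to have sum one. That
scaling would multiply every $\tilde a_{\mm}$ by the same constant. We also use
$|m_{d-1}|$ in the last polar factor of \eqref{eq:Y}, as is customary.
\end{remark}

\section{Aliasing effects on the sphere}\label{sec:alias}

\subsection{The aliasing function}

The aliased coefficient and the aliasing function are
\[
\tilde a_{\mm}=\sum_{x\in X}W(x)\,T(x)\,\overline{Y_{\mm}(x)},\qquad
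\tau(\mm;\mm')=\sum_{x\in X}W(x)\,Y_{\mm'}(x)\,\overline{Y_{\mm}(x)}.
\]
Since $X$ is finite, \eqref{eq:T} gives
\begin{equation}\label{eq:series}
\tilde a_{\mm}=\sum_{\mm'\in\II}\tau(\mm;\mm')\,a_{\mm'}.
\end{equation}

\subsection{Aliases under the uniform design}

For $\mm,\mm'\in\II$ put
\begin{equation}\label{eq:eta}
\eta(\mm;\mm')=\prod_{j=1}^{d-1}G_{\alpha_j,Q_{j-1}}
\Bigl[p^{\alpha_j}_{m_{j-1},m_j}\,p^{\alpha_j}_{m'_{j-1},m'_j}\Bigr].
\end{equation}
Written out, this is the coefficient $\eta$ of \cite{DP19}. Let $Z_{\mm}$ be the
set of $\sv=(s_0,\ldots,s_{d-1})\in\mathbb{Z}^d$ such that $\mm+2\sv\in\II$, $M$
divides $s_{d-1}$, and
\begin{equation}\label{eq:Z}
0\neq s_{j-1}<Q_{j-1}-m_{j-1}\quad\Longrightarrow\quad s_j\neq0,
\qquad j=1,\ldots,d-1.
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\geq2$, let Condition~\ref{cond} hold, and assume \eqref{eq:T} at every
$x\in X$. Then, for every $\mm\in\II$,
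\begin{equation}\label{eq:main}
\tilde a_{\mm}=\eta(\mm;\mm)\,a_{\mm}
+\sum_{\sv\in Z_{\mm}\setminus\{\zero\}}\eta(\mm;\mm+2\sv)\,a_{\mm+2\sv}.
\end{equation}
Furthermore:
\begin{enumerate}
\item[(i)] $\eta(\mm;\mm)=1$ if $m_j<Q_j$ for $j=0,\ldots,d-2$;
\item[(ii)] formula \eqref{eq:main} remains true if \eqref{eq:Z} is replaced by
the stronger requirement
\begin{equation}\label{eq:Zplus}
0\neq s_{j-1}<Q_{j-1}-m_{j-1}\quad\Longrightarrow\quad
s_{j-1}\bigl(|m_j+2s_j|-|m_j|\bigr)>0,
\end{equation}
for $j=1,\ldots,d-1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the printed statement]\label{rem:compare}
In \cite{DP19}, the sets $D_0$, $H^{(j)}$ and $R^M$ express that
$\mm+2\sv\in\II$ with $s_{d-1}=rM$, and the inequality $s_j<Q_j-m_j$ defines the
set $A_j$. Theorem~2 there asserts that
\begin{equation}\label{eq:printed}
\tilde a_{\mm}=a_{\mm}+\sum_{\sv\in P_{\mm}}\eta(\mm;\mm+2\sv)\,a_{\mm+2\sv}
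\end{equation}
for a set $P_{\mm}\subseteq Z_{\mm}$. It differs from \eqref{eq:main} in four
respects.
\begin{enumerate}
\item[(a)] The term $a_{\mm}$ is added with coefficient one, without the
assumption in (i).
\item[(b)] The set $P_{\mm}$ requires $s_j\neq0$ whenever $s_{j-1}\in A_{j-1}$,
even if $s_{j-1}=0$.
\item[(c)] The set $P_{\mm}$ requires $s_1\geq\cdots\geq s_{d-1}$.
\item[(d)] For $1\leq j\leq d-2$, the boundary value $s_j=Q_j-m_j$ is also
placed in $A_j$ when $m_j+2s_j=m_{j-1}+2s_{j-1}$.
\end{enumerate}
The restriction that the orthogonality step in \cite{DP19} actually yields is
\eqref{eq:Z}. For $d=2$ and $m_0<Q_0$ we have
$P_{\mm}=Z_{\mm}\setminus\{\zero\}$, and the two formulas are identical. More
generally, whenever \eqref{eq:printed} holds for all fields at a given $\mm$ and
design, it agrees with \eqref{eq:main} coefficient by coefficient, as one sees
by taking $T=Y_{\mm'}$. Thus no valid case of the printed statement is lost.
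\end{remark}

\section{Angular power spectrum and band-limited fields}\label{sec:cons}

The next two statements are the counterparts of Theorem~3 and of the first part
of Theorem~4 in \cite{DP19}. In both, Condition~\ref{cond} is assumed.

\begin{corollary}\label{cor:power}
Suppose that the $a_{\mm}$ are centered and uncorrelated, with variances
$C_{m_0}$ depending only on the degree, and that \eqref{eq:T} holds in mean
square on $X$. Then
\[
\operatorname{Var}(\tilde a_{\mm})
=\sum_{\sv\in Z_{\mm}}\eta(\mm;\mm+2\sv)^2\,C_{m_0+2s_0}.
\]
\end{corollary}

The aliased power spectrum $\tilde C_\ell$ is the average of these variances
over all $\mm$ with $m_0=\ell$.

\begin{corollary}\label{cor:band}
Suppose that $T=\sum_{m_0\leq L}a_{\mm}Y_{\mm}$ and that
$Q_0,\ldots,Q_{d-2},M$ all exceed $L$. Then $\tilde a_{\mm}=a_{\mm}$ whenever
$m_0\leq L$.
\end{corollary}

\section{Examples}\label{sec:examples}

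We show that each item of Remark~\ref{rem:compare}, on its own, makes
\eqref{eq:printed} false. In each case take $T=Y_{\mm'}$, so that
$\tilde a_{\mm}=\tau(\mm;\mm')$. We use the positivity of the Gaussian weights
\cite[Section 3.4]{Sze75} and the following fact, checked in
Remark~\ref{rem:sharp}:
\begin{equation}\label{eq:sharp}
G_{\alpha,Q}\bigl[p^\alpha_{n,k}\,p^\alpha_{2Q-n,k}\bigr]\neq0
\qquad\text{for }|k|\leq n<Q.
\end{equation}

\begin{enumerate}
\item[(a)] Let $d=2$ and $\mm=\mm'=(Q_0,0)$. The polar factor of $Y_{\mm}$
vanishes at every node. Hence $\tilde a_{\mm}=0$ and $\eta(\mm;\cdot)=0$,
whereas \eqref{eq:printed} gives $1$.

\item[(b)] Let $d\geq3$, let $m_j<Q_j$ for $j=0,\ldots,d-2$, and take
$\mm'=\mm+2\sv$ with $\sv=(Q_0-m_0,0,\ldots,0)$. The first factor of
\eqref{eq:eta} is nonzero by \eqref{eq:sharp}, and the others equal one by
Lemma~\ref{lem}. So $\tilde a_{\mm}\neq0$. But $s_1=0\in A_1$ and $s_2=0$, so
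\eqref{eq:printed} gives $0$.

For $d=3$ and $\mm=\zero$ this can be seen directly. Here $Y_{(n,0,0)}$ is a
fixed multiple of $\sin((n+1)\vartheta^{(1)})/\sin\vartheta^{(1)}$, and the
sampled values of $\vartheta^{(1)}$ are multiples of $\pi/(Q_0+1)$. Therefore
$Y_{(2Q_0,0,0)}=-Y_{(0,0,0)}$ on all of $X$.

\item[(c)] Let $d=3$, $M=2$, $\mm=(1,1,-1)$ and $\mm'=(3,3,3)$, so that
$\sv=(1,1,2)$. Both factors of \eqref{eq:eta} are quadrature sums of a positive
multiple of $(1-t^2)^2$, so $\tilde a_{\mm}>0$. Since $s_1<s_2$, formula
\eqref{eq:printed} gives $0$.

\item[(d)] Let $d=3$, $\mm=\zero$ and $\mm'=(2Q_1,2Q_1,0)$. The first factor of
\eqref{eq:eta} is the quadrature sum of a positive multiple of $(1-t^2)^{Q_1}$,
and the second is nonzero by \eqref{eq:sharp}. So $\tilde a_{\mm}\neq0$. The
boundary convention puts $s_1=Q_1$ in $A_1$, and $s_2=0$, so \eqref{eq:printed}
gives $0$.
\end{enumerate}

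Finally, Theorem~\ref{thm:main}(ii) is a strict improvement. For $d=2$, $M=1$,
$Q_0\geq5$ and $\mm=(4,0)$, the shift $\sv=(-1,1)$ lies in $P_{\mm}$ but
violates \eqref{eq:Zplus}. Hence $a_{(2,2)}$ is not an alias of $a_{(4,0)}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The grid, the weights and the harmonics are products over the coordinates, so
\[
\tau(\mm;\mm')=\eta(\mm;\mm')\cdot\frac1{2M}\sum_{u=0}^{2M-1}
e^{\iu(m'_{d-1}-m_{d-1})u\pi/M}.
\]
The last factor is $1$ if $2M$ divides $m'_{d-1}-m_{d-1}$, and $0$ otherwise.

Suppose that $\tau(\mm;\mm')\neq0$, and put $\sv=(\mm'-\mm)/2$. Then
$s_{d-1}\in M\mathbb{Z}$, and no factor of \eqref{eq:eta} vanishes. Take
$j=d-1,\ldots,1$ in turn. Since $s_j$ is an integer, Lemma~\ref{lem} applies to
the $j$-th factor, with $\mm$ and $\mm'$ interchanged if necessary. Either of
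its two alternatives makes $s_{j-1}$ an integer. If $s_{j-1}<Q_{j-1}-m_{j-1}$,
that is, $m_{j-1}+m'_{j-1}<2Q_{j-1}$, only the first alternative is possible,
and so
\[
|m'_j|\geq|m_j|\ \Longrightarrow\ s_{j-1}\geq0,\qquad\quad
|m'_j|\leq|m_j|\ \Longrightarrow\ s_{j-1}\leq0.
\]
This is \eqref{eq:Zplus}, which implies \eqref{eq:Z}. Dropping the zero terms
from \eqref{eq:series} now gives \eqref{eq:main} and (ii). Statement (i) is the
last assertion of Lemma~\ref{lem}, applied to each factor.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
The terms of \eqref{eq:main} are uncorrelated, $\eta$ is real, and the series
converges in mean square. Add the variances.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
Let $\sv\in Z_{\mm}$ with $m_0\leq L$ and $m_0+2s_0\leq L$. Then
$|s_{d-1}|\leq L<M$, so $s_{d-1}=0$. Also $m_j+s_j\leq L<Q_j$ for $j\leq d-2$,
so \eqref{eq:Z} gives $s_{d-2}=\cdots=s_0=0$ successively. Apply
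Theorem~\ref{thm:main}(i).
\end{proof}

\subsection{Proof of the auxiliary result}

\begin{proof}[Proof of Lemma~\ref{lem}]
We may assume $k,k'\geq0$. Since $k\preceq k'$,
\[
F:=p^{\alpha}_{n,k}\,p^{\alpha}_{n',k'}=(1-t^2)^{k}\,C_{n-k}^{(\alpha+k)}\,g,
\]
where $g$ is a constant multiple of
$(1-t^2)^{(k'-k)/2}\,C_{n'-k'}^{(\alpha+k')}$. Thus $g\in V_{n'-k}$ and
$F\in V_{n+n'}$.

Write $F=q\,C_Q^{(\alpha)}+\rho$ with $\deg\rho<Q$. As
$C_Q^{(\alpha)}\in V_Q$, long division lowers exponents in steps of two, so
$q\in V_{n+n'-Q}$. The remainder $\rho$ agrees with $F$ at the nodes. Hence
$G_{\alpha,Q}[F]=\int\rho\,\nu_\alpha$, that is,
\begin{equation}\label{eq:key}
G_{\alpha,Q}[F]=\int C_{n-k}^{(\alpha+k)}\,g\,\nu_{\alpha+k}
-\int C_Q^{(\alpha)}\,q\,\nu_\alpha .
\end{equation}
By \eqref{eq:orth}, the first integral vanishes unless $n\preceq n'$, and the
second vanishes unless $2Q\preceq n+n'$. If $(n',k')=(n,k)$ and $n<Q$, the first
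equals $\int(p^\alpha_{n,k})^2\nu_\alpha=1$ and the second is zero.
\end{proof}

\begin{remark}[The threshold is attained]\label{rem:sharp}
In \eqref{eq:key} take $k'=k$, $n<Q$ and $n'=2Q-n$. The first integral is zero
by orthogonality, since $n'\neq n$. The quotient $q$ has degree exactly $Q$, so
the second integral is a nonzero multiple of
$\int(C_Q^{(\alpha)})^2\nu_\alpha$. This proves \eqref{eq:sharp}.
\end{remark}

\begin{thebibliography}{DKSG19}

\bibitem[AH12]{AH12}
K.~Atkinson and W.~Han.
\emph{Spherical Harmonics and Approximations on the Unit Sphere: An
Introduction}. Lecture Notes in Mathematics 2044, Springer, 2012.

\bibitem[DKSG19]{DKSG19}
H.~Dette, M.~Konstantinou, K.~Schorning and J.~G\"osmann.
Optimal designs for regression with spherical data.
\emph{Electron. J. Stat.} 13 (2019), 361--390.

\bibitem[DM26]{DM26}
C.~Durastanti and F.~Mari.
Aliasing in spherical needlet analysis. arXiv:2612.40907, 2026.

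\bibitem[DP19]{DP19}
C.~Durastanti and T.~Patschkowski.
Aliasing effects for random fields over spheres of arbitrary dimension.
\emph{Electron. J. Stat.} 13 (2019), 3297--3335.
Statements and numbering are quoted from arXiv:1811.11708.

\bibitem[Dur24]{Dur24}
C.~Durastanti.
Aliasing effects for samples of spin random fields on the sphere.
arXiv:2408.17078, 2024.

\bibitem[FPR12]{FPR12}
C.~Fassino, G.~Pistone and E.~Riccomagno.
The algebra of interpolatory cubature formulae for generic nodes.
arXiv:1207.3143, 2012.

\bibitem[Jac1826]{Jac}
C.~G.~J.~Jacobi.
Ueber Gau{\ss} neue Methode, die Werthe der Integrale n\"aherungsweise zu
finden. \emph{J. Reine Angew. Math.} 1 (1826), 301--308.

\bibitem[LN97]{LN97}
T.-H.~Li and G.~R.~North.
Aliasing effects and sampling theorems of spherical random fields when sampled
on a finite grid. \emph{Ann. Inst. Statist. Math.} 49 (1997), 341--354.

\bibitem[RWB07]{RWB07}
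B.~Rafaely, B.~Weiss and E.~Bachmat.
Spatial aliasing in spherical microphone arrays.
\emph{IEEE Trans. Signal Process.} 55 (2007), 1003--1010.

\bibitem[Sze75]{Sze75}
G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}. 4th edition, American Mathematical Society, 1975.

\end{thebibliography}

\end{document}
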